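# Sharp Bounds on the Value of Phase Shifters in Active-Power Optimal Power Flow over Lossy Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Virtual phase shifters remove the cycle constraints of the optimal power flow (OPF) problem and lead to its second-order cone (SOCP) relaxation. Sojoudi and Lavaei observed on a three-bus system that a sizable phase shift barely changes the optimal cost. This paper quantifies that effect for the nonlinear active-power OPF on arbitrary networks of lossy inductive lines. Consider a KKT point with positive prices whose line angles are at most 60° and sum to zero around every cycle. Let $K$, assumed finite, be the spread of the R/X ratios after an explicit correction for loading and congestion. We prove that phase shifters, and also the SOCP relaxation, lower the cost by at most $(K-1)^2/(4K)$ times the cost of losses and congestion, up to a factor for the voltage band. The constant does not depend on the size of the network, and it is best possible on every 2-connected topology. For uncongested networks with a common R/X ratio, it is of fourth order in the largest line angle, with an optimal leading coefficient.**

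## I. Introduction

The OPF problem seeks the cheapest operating point of a power network. It is nonconvex, and its SOCP relaxation [2] is a standard source of lower bounds. This relaxation drops the requirement that the line angles sum to zero around each cycle, which amounts to placing a controllable phase shifter on every line outside a spanning tree [3], [4]. The paper [1] gives conditions under which the relaxation solves this modified network exactly.

Since these devices are fictitious, it matters how much they change the answer. In the three-bus example of [1], the Pareto front of the true feasible set nearly coincides with part of the front obtained with a phase shifter, although the optimal shift is several degrees. We ask what keeps the two fronts together, and whether it continues to do so in a network with thousands of cycles.

The theory of the relaxation is mostly concerned with conditions for exactness [5], [6]. The size of the gap on mesh networks has mainly been measured numerically. The paper [4] computes the loss reduction due to phase shifters on test systems, [7]–[9] report optimality gaps, and [10] computes the cost of restoring feasibility. For the linearized flow equations, it is classical that the natural flow minimizes losses if all lines have the same R/X ratio, by Thomson's principle [11]. Unequal weights in such a least-squares problem are governed by the Kantorovich inequality [12], from which our constants originate. We are not aware of a corresponding bound for the nonlinear problem. A linearization argument does not readily give one, since its error depends on the network.

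In this work, we prove two bounds for the nonlinear equations. Theorem 1 compares the Pareto fronts for fixed voltage magnitudes and line angles below the impedance angles. Theorem 2 bounds the cost gap at a Karush–Kuhn–Tucker (KKT) point with positive prices, line angles of at most 60° and finite spread $K$. It allows convex costs, variable magnitudes, production limits and binding angle limits. Theorems 3 and 4 show, using lightly loaded networks, that the constants cannot be improved. Every line is required to have a positive resistance. Reactive-power limits are treated only in Remark 2, under further conditions.

Notations: The symbol i is the imaginary unit, $x^*$ is the conjugate of $x$, and $\measuredangle x$ is its angle. Vector inequalities are componentwise. Angles in formulas are in radians.

Definition 1: For $K\ge1$, define the increasing functions
$$\eta(K)=\left(\frac{K-1}{K+1}\right)^2,\qquad \varepsilon(K)=\frac{(K-1)^2}{4K}.$$

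## II. Illustrative Example

The system of [1] is a triangle with the impedances $z_{12}=0.3+\mathrm i$, $z_{23}=0.4+\mathrm i$ and $z_{31}=0.5+\mathrm i$, whose angle limits are 40°, 50° and 20°. All voltage magnitudes equal 10. Buses 1 and 2 each have a load of 100 and a generator, with unit costs 1 and 1.2. Bus 3 consumes between 10 and 20.

### A. Size of the Gap

Solving the optimality conditions gives the following values.

| | Generator outputs | Shift | Cost |
|---|---|---|---|
| No phase shifter | (139.9, 73.5) | 0° | 228.03 |
| Phase shifter | (141.0, 72.4) | 6.2° | 227.88 |

These differ slightly from the values printed in [1], which cannot both be exact because the cost with the shifter is the larger one there. At the first solution, the bus prices are $(1,1.2,1.18)$ and the losses valued at these prices cost 3.67. The saving of 0.15 is about 4% of this amount.

### B. Origin of the Gap

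Suppose that the angle $\theta_{lm}$ of a line with R/X ratio $\rho_{lm}$ can be chosen freely. Given bus prices $\lambda_l,\lambda_m>0$, the most profitable angle satisfies
$$\operatorname{artanh}(\rho_{lm}\tan\theta_{lm})=\tfrac12\log(\lambda_m/\lambda_l).$$
Write the left side as $\kappa_{lm}\theta_{lm}$. Without a phase shifter, the angles $\theta_{lm}$ sum to zero around the cycle. With an optimal one, the products $\kappa_{lm}\theta_{lm}$ do. The two laws differ only to the extent that the coefficients $\kappa_{lm}$ differ.

At the first solution, these coefficients lie between 0.30 and 0.51. Theorem 2 turns this spread into the bound 0.26 on the saving. Their spread is below 1.99 throughout the feasible set. Theorem 1 then shows that a phase shifter can never lower all three injections by more than 11% of the losses assigned to their buses.

## III. Main Results

### A. Optimal Power Flow and Its Relaxations

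Consider a connected network with the buses $1,\dots,n$. Each line $e=(l,m)$ has the admittance $y_e=g_e-\mathrm ib_e$, where $g_e,b_e>0$, and the R/X ratio $\rho_e=g_e/b_e$. Sums over $e$ count each line once. Bus $k$ has the voltage $U_ke^{\mathrm i\theta_k}$, the net injection $p_k$ and a convex cost $f_k$. The OPF problem minimizes $\sum_kf_k(p_k)$ subject to
$$p_k=\sum_{m\sim k}P_{km},\qquad P_{lm}=g_eU_l^2-U_lU_m(g_e\cos\theta_{lm}-b_e\sin\theta_{lm}),\tag{1a}$$
$$p_k^{\min}\le p_k\le p_k^{\max},\qquad 0<U_k^{\min}\le U_k\le U_k^{\max},\qquad|\theta_{lm}|\le\theta_e^{\max},\tag{1b}$$
$$\theta_{lm}=\theta_l-\theta_m,\qquad\theta\in\mathbb R^n.\tag{1c}$$
Each angle limit either lies in $(0,\pi/2)$ or is absent. We write $\theta_e=\theta_{lm}$. Because the phases are real numbers, the line angles sum to exactly zero around each cycle, as in [1, eq. (1f)]. The loss on a line is
$$L_e=P_{lm}+P_{ml}\ge2g_eU_lU_m(1-\cos\theta_e).\tag2$$

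*OPF with phase shifters* replaces (1c) by $\theta_{lm}=-\theta_{ml}$. The *SOCP relaxation* further replaces $U_k^2$ by $W_{kk}$ and $U_lU_me^{\mathrm i\theta_{lm}}$ by $W_{lm}=W_{ml}^*$. It imposes $|W_{lm}|^2\le W_{ll}W_{mm}$ and expresses each angle limit as $|\mathrm{Im}\,W_{lm}|\le\tan(\theta_e^{\max})\,\mathrm{Re}\,W_{lm}$. The three optimal values satisfy
$$C^{\rm opt}\ge C^{\rm ps}\ge C^{\rm socp}.$$

Definition 2: Consider phases $\theta$ and numbers $\mu_e\ge1$ such that $|\theta_e|<\pi/2$ and $\mu_e\rho_e\tan|\theta_e|<1$ on every line. The *effective ratios* and their *spread* are
$$\kappa_e=\frac{\operatorname{artanh}(\mu_e\rho_e\tan|\theta_e|)}{|\theta_e|},\qquad K=\frac{\kappa_+}{\kappa_-},$$
where $\kappa_e=\rho_e$ if $\theta_e=0$, and $\kappa_+=\max_e\kappa_e$, $\kappa_-=\min_e\rho_e$.

Note that $\kappa_-\le\rho_e\le\kappa_e\le\kappa_+$. The factor $\mu_e$ will account for congestion. If $\mu_e=1$, the condition in Definition 2 is $|\theta_e|<\measuredangle y_e^*$, the strict form of the angle condition in [1], [6]. In that case, $K$ tends to $\max_e\rho_e/\min_e\rho_e$ as the angles tend to zero.

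### B. Distance Between the Pareto Fronts

Fix an operating point $(p,U,\theta)$, and orient each line so that $\theta_e\ge0$. For a positive price vector $\lambda$, define
$$M_e=g_eU_lU_m(\lambda_l+\lambda_m),\qquad s_e=\tfrac12\log\frac{\lambda_m}{\lambda_l},\qquad T_e=\frac{\tanh s_e}{\rho_e}.$$
Since $\tanh s_e=(\lambda_m-\lambda_l)/(\lambda_m+\lambda_l)$, the injections $p'$ produced by any $W$ satisfy
$$\lambda^Tp'=\sum_kd_k\frac{W_{kk}}{U_k^2}-\sum_eM_e\frac{\mathrm{Re}\,W_{lm}+T_e\,\mathrm{Im}\,W_{lm}}{U_lU_m},\tag3$$
where $d_k=\lambda_kU_k^2\sum_{e\ni k}g_e$. Define also
$$c(\theta,T)=\cos\theta+T\sin\theta,\qquad H(\theta,T)=\sqrt{1+T^2}-c(\theta,T).$$
Thus $M_eH(\theta_e,T_e)$ is the most that can be gained at these prices by changing the angle of line $e$ alone.

Lemma 1: (i) If $0<\theta<\pi/2$ and $v\ge0$, then
$$H(\theta,v\tan\theta)\le\frac{(1-v)^2(1-\cos\theta)}{1+v(\sec\theta-1)}.$$
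(ii) If $\sigma>0$ and $s\ge0$, then $\tanh s/\tanh\sigma$ lies between 1 and $s/\sigma$.

Proof: Let $T=v\tan\theta$. The identity $1+T^2=c^2+(\sin\theta-T\cos\theta)^2$ gives
$$H=\frac{(1-v)^2\sin^2\theta}{\sqrt{1+T^2}+c}.$$
The denominator is at least $1+\cos\theta+v\sin^2\theta/\cos\theta$, which equals $(1+\cos\theta)(1+v(\sec\theta-1))$. This proves (i). Part (ii) holds because $\tanh$ is increasing and concave on $[0,\infty)$ and vanishes at 0. ∎

Theorem 1: Let $(p,U,\theta)$ satisfy (1a) and (1c), with $|\theta_e|<\measuredangle y_e^*$ on every line. Compute $K$ with $\mu_e=1$, and let $\ell_k=\frac12\sum_{e\ni k}L_e$. There is a positive vector $\lambda$ such that
$$\lambda^Tp'\ge\lambda^T\big(p-\eta(K)\,\ell\big)$$
for all injections $p'$ attainable at the same voltage magnitudes with phase shifters or in the SOCP relaxation. In particular, no such $p'$ satisfies $p'<p-\eta(K)\ell$.

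Proof: Choose $\lambda_k=e^{-2\beta\theta_k}$, where $\beta=2\kappa_-\kappa_+/(\kappa_-+\kappa_+)$. Then $s_e=\beta\theta_e$. If $\theta_e=0$, then $H(\theta_e,T_e)=0$. Otherwise, $T_e=v\tan\theta_e$ with $v=\tanh(\beta\theta_e)/\tanh(\kappa_e\theta_e)$. By Lemma 1(ii),
$$|1-v|\le\left|1-\frac\beta{\kappa_e}\right|\le\frac{K-1}{K+1}.$$
Equations (3) and (2), together with Lemma 1(i), now yield
$$\lambda^T(p-p')\le\sum_eM_eH(\theta_e,T_e)\le\eta(K)\sum_eM_e(1-\cos\theta_e)\le\eta(K)\,\lambda^T\ell.\qquad∎$$

Theorem 1 accounts for the near overlap observed in [1]. It is a one-sided statement: the front with phase shifters may still extend beyond the ends of the true front, as it does in that example.

### C. Effect of Phase Shifters on the Optimal Cost

The prices in Theorem 1 were ours to choose, whereas in an OPF problem they are dictated by the costs. A feasible point $(p,U,\theta)$ is a *KKT point* if there are multipliers $\lambda\in\mathbb R^n$ and $\nu_e\ge0$ with the following properties:

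- (a) Each $p_k$ minimizes $f_k(x)-\lambda_kx$ over $[p_k^{\min},p_k^{\max}]$.
- (b) $(x-U_k)\,\partial(\lambda^Tp)/\partial U_k\ge0$ for every $x\in[U_k^{\min},U_k^{\max}]$.
- (c) The gradient of $\lambda^Tp+\sum_e\nu_e|\theta_e|$ with respect to the phases vanishes, and $\nu_e=0$ unless $|\theta_e|=\theta_e^{\max}$.

In (b) and (c), $p$ is regarded as a function of $(U,\theta)$.

Assumption 1: All prices $\lambda_k$ are positive.

With the lines oriented as before, set $\mu_e=1+\nu_e/(M_e\sin\theta_e)$, where $\mu_e=1$ if $\nu_e=0$.

Assumption 2: Every line satisfies $\theta_e\le\pi/3$ and $\mu_e\rho_e\tan\theta_e<1$.

These assumptions are easy to check when no angle limit binds. Assumption 2 then says that each line angle is at most 60° and below the impedance angle. In that case, the rates $\partial P_{lm}/\partial\theta_{lm}$ are positive, and (c) says that $\lambda$ is an invariant vector of the irreducible Markov chain with these rates. Hence Assumption 1 holds as soon as one price is positive.

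Definition 3: The *cost of losses and congestion* at a KKT point is
$$\Lambda=\sum_e\frac{\lambda_l+\lambda_m}2L_e+\sum_e\nu_e\tan\frac{\theta_e}2.$$

The second sum is roughly half of the congestion rent $\sum_e\nu_e\theta_e$.

Theorem 2: Consider a KKT point with the cost $C$ that satisfies Assumptions 1 and 2, and let $\chi=\max_k(U_k^{\max}/U_k)^2$. Then
$$0\le C-C^{\rm ps}\le C-C^{\rm socp}\le\chi\,\frac{(K-1)^2}{4K}\,\Lambda.\tag4$$

The proof needs two lemmas. Let $c_e=c(\theta_e,T_e)$, and let $G_e$ be the maximum of $c(\varphi,T_e)-c_e$ over the angles $\varphi$ allowed on line $e$. Then $0\le G_e\le H(\theta_e,T_e)$.

Lemma 2: Under Assumption 1, every feasible point $(p',W)$ of the SOCP relaxation satisfies
$$\lambda^T(p-p')\le\chi\sum_eM_eG_e.$$

Proof: Let $w_k=W_{kk}/U_k^2\le\chi$. Since $\varphi=0$ is allowed, $c_e+G_e\ge1$. Therefore,
$$\frac{\mathrm{Re}\,W_{lm}+T_e\,\mathrm{Im}\,W_{lm}}{U_lU_m}\le\sqrt{w_lw_m}\,(c_e+G_e)\le\frac{w_l+w_m}2c_e+\chi G_e.$$
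Define $h_k=d_k-\frac12\sum_{e\ni k}M_ec_e$. By (3),
$$\lambda^Tp=\sum_kh_k,\qquad\lambda^Tp'\ge\sum_kh_kw_k-\chi\sum_eM_eG_e.$$
Moreover, $2h_k=U_k\,\partial(\lambda^Tp)/\partial U_k$, so (b) gives $h_k(w_k-1)\ge0$. ∎

The gain $G_e$ cannot be bounded by the loss on line $e$, because an idle line may join two buses with different prices. The next lemma bounds the excess by a term that cancels over the network. Define
$$j_e=\mu_e\sin\theta_e-T_e\cos\theta_e,\qquad B=\frac1{\kappa_-}+\frac1{\kappa_+}.$$

Lemma 3: Under Assumptions 1 and 2, every line satisfies
$$G_e\le\varepsilon(K)\,\mu_e(1-\cos\theta_e)+j_e\left(\theta_e-\tfrac12Bs_e\right).\tag5$$

Proof: We drop the index $e$ and write $\varepsilon=\varepsilon(K)$. If $\theta=0$, reversing the line leaves (5) unchanged, so we may assume $s\le0$. Two cases remain.

*Case 1: $s\le0$.* Write $T=-\tan a$ with $0\le a<\pi/2$. Then $j\ge\sin(\theta+a)/\cos a\ge0$. By the convexity of the tangent,
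$$G\le H=\frac{\sin(\theta+a)}{\cos a}\tan\frac{\theta+a}2\le j\,\frac{\tan\theta+\tan a}2.$$
Now $\tan\theta\le2\theta$ because $\theta\le\pi/3$, and $\tan a\le|s|/\rho\le B|s|$. This proves (5).

*Case 2: $s>0$ and $\theta>0$.* Let $t=s/(\kappa\theta)$ and $v=\tanh s/\tanh(\kappa\theta)$. Then $T=\mu v\tan\theta$ and $j=\mu(1-v)\sin\theta$. We first show that
$$G\le D(1-v)^2(1-\cos\theta),\qquad D=\frac1{1+v(\sec\theta-1)}.\tag6$$

- If $\mu=1$, this is Lemma 1(i).
- If $\mu>1$ and $\mu v<1$, apply Lemma 1(i) to $\mu v$, and note that its bound is decreasing on $[0,1]$.
- If $\mu>1$ and $\mu v\ge1$, then $\theta=\theta^{\max}\le\arctan T$. Thus $\theta$ is already the best allowed angle, and $G=0$.

Next, let $q=(\theta/2)\cot(\theta/2)$ and $Y=B\kappa-1$. These satisfy $\cos(\theta/2)\le q\le1$ and $1/K\le Y\le K$. The right side of (5) equals
$$\mu(1-\cos\theta)\Big[\varepsilon+q(1-v)\big(2-(1+Y)t\big)\Big].$$
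Lemma 1(ii) gives $(1-v)(v-t)\ge0$, so replacing $t$ by $v$ does not increase the bracket. As $\varepsilon\ge q\varepsilon$, the bracket is at least $q[(1-v)^2+R]$, where
$$R=(1-v)(1-Yv)+\varepsilon\ge\varepsilon-\frac{(Y-1)^2}{4Y}\ge0.$$
In view of (6) and $\mu\ge1$, it suffices to prove
$$D(1-v)^2\le q\big[(1-v)^2+R\big].\tag7$$

Suppose that $v\ge1/4$. The secant is even and has nonnegative Taylor coefficients, so
$$\frac1q\le\sec\frac\theta2\le1+\frac{\sec\theta-1}4\le\frac1D,$$
and (7) follows.

Suppose that $v<1/4$. Using $Y\le K$ and the arithmetic–geometric mean inequality,
$$R\ge(1-v)(1-Kv)+\varepsilon=K\left(\frac12-v+\frac1{2K}\right)^2\ge1-2v\ge\frac12(1-v)^2.$$
Since $q\ge\cos(\pi/6)>2/3$ and $D\le1$, (7) follows again. ∎

Proof of Theorem 2: The derivative of $\lambda_lP_{lm}+\lambda_mP_{ml}+\nu_e\theta_e$ with respect to $\theta_e$ is $M_ej_e$. Condition (c) therefore says that $(M_ej_e)$ is a circulation:
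$$\sum_eM_ej_e(\phi_l-\phi_m)=0\qquad\text{for every }\phi\in\mathbb R^n.$$
Choose $\phi_k=\theta_k+\frac B4\log\lambda_k$, for which $\phi_l-\phi_m=\theta_e-\frac12Bs_e$. Multiplying (5) by $M_e$, summing and using (2), we obtain
$$\sum_eM_eG_e\le\varepsilon(K)\sum_e\left(M_e(1-\cos\theta_e)+\nu_e\tan\frac{\theta_e}2\right)\le\varepsilon(K)\Lambda.\tag8$$
By (a), every feasible point of the relaxation satisfies $C-\sum_kf_k(p_k')\le\lambda^T(p-p')$. Lemma 2 and (8) give the last inequality of (4). The others follow from $C\ge C^{\rm opt}\ge C^{\rm ps}\ge C^{\rm socp}$. ∎

The pairing of a stationary current with the logarithm of the invariant vector is borrowed from the theory of entropy production in Markov chains [13].

Theorem 2 does not require global optimality, so it also bounds $C-C^{\rm opt}$ for any local solution that meets its hypotheses. Flow limits that are slack at the KKT point may be added, since they can only raise $C^{\rm socp}$. Binding flow limits are covered only when they can be written as angle limits, as in Section II.

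Corollary 1: In the setting of Theorem 2, suppose that $f_k(x)-\omega_kx^2$ is convex for some $\omega_k\ge0$. Every optimal dispatch $p'$ of OPF with phase shifters, or of the SOCP relaxation, satisfies
$$\sum_k\omega_k(p_k'-p_k)^2\le\chi\,\varepsilon(K)\Lambda.$$

Proof: Condition (a) gives $f_k(p_k')-f_k(p_k)\ge\lambda_k(p_k'-p_k)+\omega_k(p_k'-p_k)^2$. The left sides have a nonpositive sum. Apply Lemma 2 and (8). ∎

### D. Sharpness of the Bounds

The networks constructed below have unit voltage magnitudes, no production limits and angle limits of 30°. In particular, $\chi=1$.

Theorem 3: Fix a 2-connected graph and positive ratios $\rho_e$ with $K_0=\max_e\rho_e/\min_e\rho_e>1$. For every $\tau\in(0,1)$, there are admittances with these ratios such that:

- (i) There are operating points as in Theorem 1, with $K$ arbitrarily close to $K_0$, at which phase shifters attain some $p'<p-\tau\eta(K_0)\ell$.
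- (ii) There are increasing linear costs whose global optima satisfy Assumptions 1 and 2, have $K$ arbitrarily close to $K_0$, and obey $C^{\rm opt}-C^{\rm ps}>\tau\varepsilon(K_0)\Lambda$.

Proof: Let lines 1 and 2 have the smallest and largest ratios. By 2-connectivity, they lie on a common cycle. Deleting them splits this cycle into two paths, which we enlarge to two connected sets $S$ and $S^c$ that partition the buses. For a large number $\Gamma$, choose:

- $b_1=b_2=1$;
- $b_e=1/\Gamma$ on the other lines between $S$ and $S^c$;
- $b_e=\Gamma$ on all remaining lines.

Set $g_e=\rho_eb_e$. In this proof, lines between the two sets are oriented from $S$ to $S^c$, and the others arbitrarily. Let $u$ be the indicator vector of $S$, and let $x_e=u_l-u_m$. For vectors indexed by the lines, use the inner product $\langle x,x'\rangle=\sum_eg_ex_ex_e'$.

*(i)* Let $z$ be the unit circulation along the cycle, with $z_1=1$ and $z_2=-1$. Define
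$$x_e'=x_e+\frac{\rho_2-\rho_1}{\rho_1+\rho_2}\,\frac{z_e}{b_e}.$$
As $\Gamma\to\infty$, we have $\|x\|^2\to\rho_1+\rho_2$ and $\|x'\|^2\to4\rho_1\rho_2/(\rho_1+\rho_2)$. Their ratio tends to $1-\eta(K_0)$. Hence, for large $\Gamma$, the numbers
$$r_k=\tfrac12\sum_{e\ni k}g_e\Big(x_e'^2-\big(1-\tau\eta(K_0)\big)x_e^2\Big)$$
have a negative sum. Let $\Delta$ be the graph Laplacian with the weights $b_e$. Its range consists of the vectors with zero sum, so $\Delta\psi+r<0$ for some $\psi$.

Take the phases $\theta=\delta u$, and use phase shifters to produce the line angles $\delta x_e'+\delta^2(\psi_l-\psi_m)$. We have $P_{lm}=b_e\theta_{lm}+\frac12g_e\theta_{lm}^2+O(\theta_{lm}^3)$. The first-order changes of the injections cancel because $z$ is a circulation. Therefore,
$$p'-p+\tau\eta(K_0)\ell=\delta^2(\Delta\psi+r)+O(\delta^3)<0$$
for small $\delta>0$. Moreover, $K\to K_0$ as $\delta\to0$.

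*(ii)* Let $f_k(p_k)=\lambda_kp_k$ with $\lambda_k=1-2\delta u_k$, and let $a_e=x_e/\rho_e$. The cost is
$$\sum_eg_e\big[(\lambda_l+\lambda_m)(1-\cos\theta_e)-2\delta a_e\sin\theta_e\big].$$
It is nonpositive at a minimizer, which forces $\theta_e=O(\delta)$ with or without phase shifters. For small $\delta$, a global optimum of OPF is thus a KKT point with the prices $\lambda$ and $\nu=0$. It satisfies both assumptions, and $K\to K_0$.

At the angles $\theta_e=\delta\xi_e$, the cost divided by $\delta^2$ converges to $\|\xi\|^2-2\langle a,\xi\rangle$, uniformly on bounded sets. Let $\Pi$ be the orthogonal projection onto the vectors of the form $(\phi_l-\phi_m)_e$. The optimal $\xi$ tends to $\Pi a$ without phase shifters and to $a$ with them. Also $\Pi a\ne0$, since $\langle a,x\rangle>0$. It follows that $\Lambda/\delta^2\to\|\Pi a\|^2$ and
$$\lim_{\delta\to0}\frac{C^{\rm opt}-C^{\rm ps}}\Lambda=\frac{\|a-\Pi a\|^2}{\|\Pi a\|^2}.\tag9$$

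Now let $\Gamma\to\infty$. Then $\|a\|^2\to1/\rho_1+1/\rho_2$, so $\|\Pi a\|$ stays bounded. Hence $\Pi a$ is $O(\Gamma^{-1/2})$ on the lines inside $S$ and $S^c$. Both sets are connected, so its values on lines 1 and 2 differ by $o(1)$. Consequently,
$$\|a-\Pi a\|^2\ge\min_t\sum_{i=1}^2\rho_i\Big(\frac1{\rho_i}-t\Big)^2-o(1)=\frac1{\rho_1}+\frac1{\rho_2}-\frac4{\rho_1+\rho_2}-o(1).$$
By orthogonality, $\|\Pi a\|^2\le4/(\rho_1+\rho_2)+o(1)$. The ratio in (9) is therefore at least $\varepsilon(K_0)-o(1)$. ∎

Theorem 3 shows that no choice of 2-connected topology improves the constants. Since $\varepsilon$ is unbounded, it also shows that (4) must deteriorate when nearly lossless lines share a cycle with lossy ones.

In the remaining case $K_0=1$, the linearized model predicts that phase shifters have no value in the absence of congestion. The next theorem gives the size of the nonlinear effect.

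Theorem 4: Let all lines have the same ratio $\rho$. Consider a KKT point with positive prices, $\nu=0$ and $|\theta_e|\le\bar\theta$ on every line, where $0<\bar\theta\le\pi/3$ and $\rho\tan\bar\theta<1$. Then $C-C^{\rm socp}\le\chi\bar\varepsilon\Lambda$, where
$$\bar\varepsilon=\varepsilon\!\left(\frac{\operatorname{artanh}(\rho\tan\bar\theta)}{\rho\bar\theta}\right)=\frac{(1+\rho^2)^2}{36}\,\bar\theta^4+O(\bar\theta^6).$$
Conversely, for every $\rho>0$ and $N\ge2$, there is a family of rings with $N+1$ buses whose global optima satisfy these hypotheses with $\bar\theta\to0$ and
$$\frac{C^{\rm opt}-C^{\rm ps}}{\bar\varepsilon\Lambda}\to\left(1-N^{-2}\right)^2.$$

Proof: The function $\sigma(\theta)=\operatorname{artanh}(\rho\tan\theta)$ is convex on $[0,\bar\theta]$ and vanishes at 0. Thus $\kappa_e\le\sigma(\bar\theta)/\bar\theta$, and Theorem 2 gives the bound. The expansion of $\bar\varepsilon$ follows from
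$$\sigma(\theta)=\rho\theta\left(1+\tfrac13(1+\rho^2)\theta^2+O(\theta^4)\right).$$

For the converse, join buses $0$ and $N$ by a direct line and by the path $0,1,\dots,N$. Use the linear costs $\lambda_kp_k$ with $\lambda_k=e^{2sk/N}$, where $s>0$ is small. The angle $a_e=\arctan T_e$ equals $a_0=\sigma^{-1}(s)$ on the direct line and $a_1=\sigma^{-1}(s/N)$ on the path. Inverting the expansion of $\sigma$ gives
$$\gamma:=Na_1-a_0\sim\tfrac13(1+\rho^2)(1-N^{-2})(s/\rho)^3\qquad(s\to0).$$

Up to a constant, the cost is $-\sum_eA_e\cos(\theta_e-a_e)$, where $A_e=M_e\sec a_e$. Choose the conductances so that $A_e=1$ on the direct line and $A_e=\sin(\gamma/2)/\sin(\gamma/(2N))$ on the path. Let $\bar\theta=a_0+\gamma/2$ and $\theta_k=-k\bar\theta/N$. Then $A_e\sin(\theta_e-a_e)$ equals $\sin(\gamma/2)$ on the direct line and $-\sin(\gamma/2)$ on the path, so this point is stationary. For small $s$, the cost is convex within the 30° limits, and the point is globally optimal.

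With a phase shifter, every line takes the angle $a_e$. Hence
$$C^{\rm opt}-C^{\rm ps}=\sin\frac\gamma2\left(\tan\frac\gamma4+N\tan\frac\gamma{4N}\right)\sim\frac{\gamma^2}4.$$
Finally, $M_e$ tends to 1 on the direct line and to $N$ on the path, so $\Lambda\sim\bar\theta^2$. Since $\bar\theta\sim s/\rho$, the stated limit follows. ∎

As an illustration, suppose that the common X/R ratio is at least 5 and $\bar\theta=30°$. Then $\bar\varepsilon<0.0027$. Under the hypotheses of Theorem 4 and with fixed magnitudes, a phase shifter on every line would save less than 0.27% of the cost of losses, however large the network is.

Remark 1: If $j_e=0$, then $\theta_e$ is the best allowed angle and $G_e=0$. Such a line can be omitted from the summation leading to (8), and hence from the definition of $K$. This applies to every line that lies on no cycle, because a circulation vanishes there.

Remark 2: Suppose that bounds on the reactive injections are added to all three problems. Consider a KKT point at which no line limit binds, with active prices $\lambda_k>0$ and reactive prices $\zeta_k$. Write $\lambda_k+\mathrm i\zeta_k=\tilde\lambda_ke^{\mathrm i\psi_k}$ with $\tilde\lambda_k>0$ and $|\psi_k|<\pi/2$, and define
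$$\tilde\alpha_e=\measuredangle y_e^*-\frac{\psi_l+\psi_m}2,\qquad\tilde\theta_k=\theta_k-\frac{\psi_k}2,\qquad\tilde W_{lm}=W_{lm}e^{-\mathrm i(\psi_l-\psi_m)/2}.$$
The part of the Lagrangian that involves $W_{lm}$ is
$$-|y_e|\,\mathrm{Re}\big\{e^{\mathrm i\tilde\alpha_e}(\tilde\lambda_l\tilde W_{lm}+\tilde\lambda_m\tilde W_{lm}^*)\big\}.$$
This is the line term of (3) for the prices $\tilde\lambda$ and the ratio $\cot\tilde\alpha_e$. The proofs of Lemmas 2 and 3 and of the first inequality in (8) do not depend on the values of $d_k$, and the slack line limits may be dropped. Hence, if $|\tilde\theta_e|<\tilde\alpha_e<\pi/2$ and $|\tilde\theta_e|\le\pi/3$ on every line, then
$$C-C^{\rm socp}\le\chi\,\varepsilon(\tilde K)\sum_e(\tilde\lambda_l+\tilde\lambda_m)U_lU_m|y_e|\cos\tilde\alpha_e\,(1-\cos\tilde\theta_e),$$
where $\tilde K$ is the spread computed from $\cot\tilde\alpha_e$ and $\tilde\theta$. Large reactive prices can make $\tilde K$ large or violate these conditions.

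## IV. Conclusions

This paper bounds the error caused by adding virtual phase shifters to the active-power OPF problem on lossy networks. At a KKT point with positive prices, line angles of at most 60° and a finite spread $K$ of effective R/X ratios, the cost falls by at most $(K-1)^2/(4K)$ times the cost of losses and congestion, up to the voltage-band factor. The same bound holds for the SOCP relaxation, and its constant is optimal on every 2-connected topology. In an uncongested network with a common R/X ratio, the constant is of fourth order in the line angles. The small gap seen in the three-bus example of [1] thus follows from the similarity of its lines, and under these conditions it remains small relative to the losses in networks of any size.
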